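# Shared Constraints on Which No Strictly Convex Nash Game Reduces Exactly to Finite-Dimensional Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The equilibria of a convex Nash game with a shared constraint are the solutions of a quasi-variational inequality (QVI). Kulkarni and Shanbhag [10] modified this QVI, without changing its solutions, so that Harker's theorem always supplies a variational inequality (VI) whose solutions are equilibria. We ask whether further modifications can yield all the equilibria and nothing else. We allow any countable family of finite-dimensional VIs with continuous data, extra variables and parameters, chosen with full knowledge of the game. We construct a compact convex shared constraint on which this is impossible for *every* game with strictly convex costs. It is defined by one $C^\infty$ convex inequality and one convex quadratic inequality, and it has a Slater point. Such a constraint exists for three or more players, and for two players with at least two variables each. It does not exist for two players if one has a scalar strategy. It cannot be defined by finitely many analytic inequalities, or by a single smooth convex inequality with a Slater point. With a single such inequality and at least three variables, the impossibility can still hold on an open set of games. We also give an open set of three-player games in which every such family that outputs only equilibria finds only a meagre subset of the non-variational ones.

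## 1 Introduction

Reductions to variational inequalities are a principal tool for games in which the players share a constraint, a class introduced by Rosen [14]. Harker [8] gave conditions under which every solution of a VI solves a given QVI. Facchinei et al. [7] proved that every solution of the VI posed over the shared constraint is an equilibrium. Kulkarni and Shanbhag [10] connected these results. They showed that a set with nonempty interior can satisfy Harker's conditions only if the shared constraint is a Cartesian product, but that the conditions always hold for a modified QVI with the same solutions.

The resulting VI usually misses some equilibria, and later work has sought to recover them. Nabetani et al. [12] use parametrized VIs, which recover all equilibria under a constraint qualification. Aussel and Sagratella [1] give sufficient conditions for every solution of a QVI to be obtainable from a VI. Dreves and Kanzow [6] describe all equilibria as the minimizers of a function that is continuous under a Slater-type condition. Most recently, Lefebvre et al. [11] reduced generalized games to ordinary games with one extra player, and QVIs to VIs, for linear problems and for smooth convex problems under a Slater-type condition. These results leave open whether a more ingenious reformulation could work for all convex shared constraints.

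We show that none can, and that a single constraint can obstruct all strictly convex games at once. By a reformulation we mean a countable family of finite-dimensional problems with continuous data (Definition 2). It is exact if it produces precisely the equilibria. For compact convex shared constraints our results are as follows.

1. Suppose there are at least three players, or two players with at least two variables each. Then there is a constraint, given by two smooth convex inequalities with a Slater point, on which no strictly convex game has an exact reformulation (Theorem 5).
2. For no other numbers of players and variables does such a constraint exist. It also cannot be given by finitely many analytic inequalities, or by one smooth convex inequality with a Slater point (Proposition 6 and Corollary 7).
3. With at least three variables, one smooth convex inequality with a Slater point can rule out exact reformulations for all games near a strongly convex quadratic game (Theorem 8).
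4. With enough players, the non-variational equilibria of all games in an open set can form a copy of any prescribed $G_\delta$ subset of a Euclidean space (Theorem 9).

The proofs use the elementary fact that reformulations produce $\sigma$-compact sets, for which we claim no novelty. The work lies in choosing the constraint before the game. For item 1 we use boundary points at which no player can move. Such a point appears in [10, Example 2] as an exception to the main theorems of that paper.

Section 2 defines reformulations. Section 3 proves the main theorem and its sharpness, and Section 4 treats open sets of games. We conclude in Section 5.

## 2 Preliminaries

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{m_i}$ to minimize a cost $\varphi_i(x)$, where $x=(x_1,\dots,x_N)\in\mathbb R^m$ and $m=\sum_i m_i$. The strategies of the other players are denoted by $x^{-i}$. Given a shared constraint $C\subseteq\mathbb R^m$, put

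$$K_i(x^{-i})=\{y_i\mid (y_i,x^{-i})\in C\},\qquad K(x)=\prod_{i=1}^N K_i(x^{-i}).$$

A point $x\in C$ is a *generalized Nash equilibrium* (GNE) if each $x_i$ minimizes $\varphi_i(\cdot,x^{-i})$ over $K_i(x^{-i})$. We write $\mathcal S$ for the set of GNEs.

**Assumption 1** *The set $C$ is nonempty, compact and convex. Each $\varphi_i$ is of class $C^1$ on $\mathbb R^m$ and convex in $x_i$.*

The game is *strictly convex* if each $\varphi_i$ is strictly convex in $x_i$. Let $F=(F_1,\dots,F_N)$ with $F_i=\nabla_{x_i}\varphi_i$. Every game with strictly monotone $F$ is strictly convex. By first-order optimality, $x\in C$ is a GNE if and only if

$$F_i(x)^T(y_i-x_i)\ge0\qquad\text{for all } i \text{ and all } y_i\in K_i(x^{-i}).\tag{1}$$

This is the problem $\mathrm{QVI}(K,F)$. A GNE is *variational* if it solves $\mathrm{VI}(C,F)$, that is, if $F(x)^T(y-x)\ge0$ for all $y\in C$.

We use the following observation twice. Suppose $C$ is defined by finitely many $C^1$ inequalities, exactly one of which is active at $x\in C$, with gradient $n=(n_1,\dots,n_N)$. Then

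$$F(x)^Tn>0\quad\Longrightarrow\quad x\notin\mathcal S.\tag{2}$$

Indeed, $F_i(x)^Tn_i>0$ for some $i$, and a short step of player $i$ along $-n_i$ is feasible and violates (1).

A set is *$\sigma$-compact* if it is a countable union of compact sets. It is *meagre* if it is a countable union of nowhere dense sets, and *residual* if its complement is meagre. A $G_\delta$ set is a countable intersection of open sets. A *Slater point* satisfies all the defining inequalities of $C$ strictly, and $|\cdot|$ is the Euclidean norm.

**Definition 2 (Reformulation)** *A system consists of*

- *a $\sigma$-compact set $D\subseteq\mathbb R^d$, for some $d$;*
- *set-valued maps $L,G$ from $D$ to $\mathbb R^d$ whose graphs are closed in $D\times\mathbb R^d$, with $L$ lower semicontinuous on $D$;*
- *a continuous map $\pi:D\to\mathbb R^m$.*

*A point $z\in D$ solves the system if $z\in L(z)$ and some $v\in G(z)$ satisfies $v^T(y-z)\ge0$ for all $y\in L(z)$. A reformulation is a finite or countable family of systems. Its output is the set of points $\pi(z)$, where $z$ solves one of the systems. It is sound for a game if its output is contained in $\mathcal S$, and exact if its output equals $\mathcal S$.*

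The systems may depend on the game in any way, and no convexity or monotonicity is required of them. A constant $L$ gives an ordinary VI, possibly in extra variables such as multipliers. A continuously parametrized family $\mathrm{VI}(U(p),G(\cdot,p))$ is obtained with $z=(x,p)$ and $L(z)=U(p)\times\{p\}$. Acceptance tests given by continuous equations and inequalities can be absorbed into $D$.

Taking $L(z)=\{z\}$ and $G(z)=\{0\}$ shows that any problem with a closed solution set is also covered. This includes ordinary Nash games with continuous costs and closed strategy sets. Some continuity of $L$ has to be imposed, since otherwise $\mathrm{QVI}(K,F)$ would count as its own reformulation.

**Lemma 3** *The output of a reformulation is $\sigma$-compact. Conversely, every $\sigma$-compact subset of $\mathbb R^m$ is the projection of the solution set of a single VI on $\mathbb R^{m+1}$ with a $C^\infty$ map.*

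The next lemma produces all our constraints. It lets us prescribe where a smooth convex body touches a cylinder. Both lemmas are proved in the Appendix.

**Lemma 4** *Write $x=(u,y)\in\mathbb R^k\times\mathbb R^{m-k}$. Let $H$ be a nonempty compact subset of $\{|u|=1\}$ whose fibres $\{y\mid(u,y)\in H\}$ are convex, and let $z$ be a point of $\{|u|<1\}$. Then there is a convex $C^\infty$ function $g:\mathbb R^m\to\mathbb R$ such that:*

*(a) $g(x)\ge|u|^2-1$ for all $x$;*

*(b) $g(x)=|u|^2-1$ and $\nabla g(x)=(2u,0)$ for $x\in\operatorname{conv}(H\cup\{z\})$;*

*(c) the set $\{g\le0\}$ is compact, and its intersection with $\{|u|=1\}$ is $H$.*

## 3 A constraint that obstructs every strictly convex game

Classical existence theorems for QVIs, such as that of Chan and Pang [4], assume that the constraint map is continuous. It is known that $K$ can fail to be lower semicontinuous when $m\ge3$; see [3, Example 3.6]. That failure alone does not prevent an exact reformulation, as Proposition 6(d) will show. We need discontinuities that are dense along an arc and that no strictly convex game can avoid.

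To make them dense, we use the classical fact that a convex function on a ball can behave arbitrarily on the boundary sphere (see [13, Section 10]). The following example shows how to make them unavoidable.

**Example 1.** Let three players choose scalars $a,b,t$ subject to $a^2+b^2\le1$ and $t^2\le a+b$. Consider a point with $a,b\ge0$ at which both constraints are active. The first constraint prevents an increase of $a$, and the second prevents a decrease. The same holds for $b$. Only the third player can move, namely towards $t=0$.

We will trim the cylinder so that this move remains possible only at a countable dense set of points on each of two arcs. One arc lies in $\{t>0\}$ and the other in $\{t<0\}$, and they start at the two ends of a vertical segment. A strictly convex cost must favour the move near at least one of these ends. □

In this section and the next we write $x=(u,w,t)$. Here $u=x^{-N}\in\mathbb R^k$ with $k=m-m_N$, and $x_N=(w,t)$ with $t\in\mathbb R$. The variable $w$ is absent if $m_N=1$. We denote by $e$ the unit vector of the $t$-axis, by $e_1,e_2$ the first two unit vectors of $\mathbb R^k$, and by $F_u,F_t$ the corresponding components of $F$.

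**Theorem 5** *Suppose that $N\ge3$, or that $N=2$ and $m_1,m_2\ge2$. There is a compact convex set $C=\{g\le0,\ q\le0\}$ with a Slater point, where $g$ is convex and $C^\infty$ and $q$ is a convex quadratic, with the following properties. It contains a nondegenerate segment $I$ parallel to $e$, and two arcs $x^{\pm}:[0,1]\to C$ starting at the ends of $I$, such that:*

*(a) $K(x^\pm(s))=\{x^\pm(s)\}$ for every irrational $s$.*

*(b) For every game in which $\varphi_N$ is not constant on $I$, there are a sign $\kappa$ and $\eta\in(0,1]$ such that, for $s\in[0,\eta]$, the point $x^\kappa(s)$ is a GNE if and only if $s$ is irrational.*

*(c) Every sound reformulation of such a game misses the equilibrium $x^\kappa(s)$ for a residual set of $s\in[0,\eta]$.*

*In particular, no strictly convex game on $C$ has an exact reformulation.*

**Proof:** Steps 1 and 2 construct $C$. Steps 3, 4 and 5 prove (a), (b) and (c).

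**Step 1.** *There are a convex polynomial $h(u,w)$ of degree at most two and a continuous curve $(u(s),w(s))$, $s\in[-1,1]$, such that $u(\cdot)$ is injective, $|u(s)|=1$, $h(u(s),w(s))\le-1$, and the following holds.*

*(P) If $\tilde u$ differs from $u(s)$ only in the variables of one player, $|\tilde u|\le1$, and $h(\tilde u,w(s))\le h(u(s),w(s))$, then $\tilde u=u(s)$.*

Suppose first that $N\ge3$. Let $a$ and $b$ be the first coordinates of $x_1$ and $x_2$, and put $h=-a-b$ and $w(s)=0$. Let $u(s)$ have coordinates

$$a=\cos\frac{\pi(1+s)}4,\qquad b=\sin\frac{\pi(1+s)}4,$$

and all other coordinates zero. Then $a,b\ge0$ and $a+b\ge1$. In (P), at most one of $a,b$ changes, so $\tilde a+\tilde b\ge a+b$ gives $\tilde a\ge a$ and $\tilde b\ge b$. Since $|\tilde u|^2\le 1=a^2+b^2$, we get $\tilde u=u(s)$.

Suppose next that $N=2$ and $m_1,m_2\ge2$. Let $w_1$ be the first coordinate of $w$, and put

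$$c(w)=2e_1+w_1e_2,\qquad h=|u-c(w)|^2-3,$$

$$w(s)=(s,0,\dots,0),\qquad u(s)=\frac{c(w(s))}{|c(w(s))|}.$$

Then $u(\cdot)$ is injective, and $h(u(s),w(s))\le(\sqrt5-1)^2-3<-1$. Property (P) holds because $u(s)$ is the unique point of the unit ball nearest to $c(w(s))$.

**Step 2.** *Construction of $C$.*

Put $q(x)=t^2+h(u,w)$ and $r(s)=\sqrt{-h(u(s),w(s))}\ge1$. For $\kappa=\pm1$ and $s\in[0,1]$, let

$$x^\kappa(s)=\big(u(\kappa s),\ w(\kappa s),\ \kappa\, r(\kappa s)\big),$$

so that $q(x^\kappa(s))=0$. Let $I$ be the segment joining $x^-(0)$ and $x^+(0)$.

Let $\delta:[0,1]\to[0,1]$ be Thomae's function. It equals $1/n$ at a rational with least denominator $n$, and $0$ at the irrationals. Define

$$H=I\cup\{x^\kappa(s)-\kappa\tau e\mid \kappa=\pm1,\ s\in[0,1],\ 0\le\tau\le\delta(s)\}.$$

Since $\delta$ is upper semicontinuous, $H$ is compact. Since $\delta\le1\le r$, we have $q\le0$ on $H$, and the part of $H$ over $u(0)$ is $I$. By the injectivity of $u(\cdot)$, the part of $H$ over $u(\kappa s)$, for $s>0$, is one segment of length $\delta(s)$. So all fibres of $H$ are convex.

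Let $z=((1-\epsilon)u(0),w(0),0)$, with $\epsilon\in(0,1)$ so small that $q(z)<0$. Take $g$ from Lemma 4 and put $C=\{g\le0,\ q\le0\}$. This set is compact and convex, it contains $H$, and $z$ is a Slater point.

**Step 3.** *If $s$ is irrational, no player can move from $x=x^\kappa(s)$.*

A point of $C$ with the same $u$-component as $x$ lies in $H$, by Lemma 4(c). It equals $x$ because $\delta(s)=0$. So player $N$ cannot move.

Suppose another player moves from $x=(u,w,t)$ to $(\tilde u,w,t)\in C$. Lemma 4(a) gives $|\tilde u|\le1$. The inequality $q(\tilde u,w,t)\le0=q(x)$ gives $h(\tilde u,w)\le h(u,w)$. Hence $\tilde u=u$ by (P). This proves (a).

**Step 4.** *Proof of (b).*

Along $I$, the cost $\varphi_N$ is a convex function of $t$, so its derivative $F_t$ is nondecreasing. If $F_t(x^-(0))\ge0\ge F_t(x^+(0))$, then $\varphi_N$ is constant on $I$. So by hypothesis there is a sign $\kappa$ with $\kappa F_t(x^\kappa(0))>0$. By continuity, there is $\eta\in(0,1]$ such that $\kappa F_t(x^\kappa(s))>0$ for all $s\in[0,\eta]$.

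If $s\in[0,\eta]$ is irrational, then $x=x^\kappa(s)$ is a GNE by (a). If $s$ is rational, player $N$ can move to $y=x-\kappa\delta(s)e\in H\subseteq C$, and

$$F(x)^T(y-x)=-\delta(s)\,\kappa F_t(x)<0.$$

So $x$ violates (1).

**Step 5.** *Proof of (c).*

Let $O$ be the output of a sound reformulation. By Lemma 3, the set $T=\{s\in[0,\eta]\mid x^\kappa(s)\in O\}$ is a countable union of closed sets. By (b), these sets contain no rationals, so they are nowhere dense. Hence the irrationals in $[0,\eta]\setminus T$ form a residual set, which is nonempty by Baire's theorem. Each of them gives an equilibrium outside $O$.

Finally, a cost that is strictly convex in $x_N$ is not constant on $I$. ∎

The theorem also covers every game in which $\varphi_N$ is linear with a nonzero coefficient of $t$. More generally, the hypothesis of (b) is open and dense with respect to uniform convergence of the costs on $C$.

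Recall that Harker's conditions on a closed convex set $A$ read $x\in K(x)\subseteq A$ for all $x\in A$. By (a), they hold for $A=\{x^\pm(s)\}$ whenever $s$ is irrational. Thus each of the missed equilibria is delivered by one application of Harker's theorem, but no sound reformulation collects them all.

We now show that the hypotheses on the players and the form of the constraint cannot be improved.

**Proposition 6** *Under Assumption 1, the following hold.*

*(a) If $N=2$ and $m_2=1$, then some strictly convex game on $C$ has an exact reformulation.*

*(b) If $m=2$, then every game on $C$ has an exact reformulation.*

*(c) If $C=\{g\le0\}$ for a convex $C^1$ function $g$ with a Slater point, then some strictly convex game on $C$ has an exact reformulation.*

*(d) If $C$ is defined by finitely many inequalities in real-analytic functions on $\mathbb R^m$, then every game on $C$ has an exact reformulation.*

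**Proof:** By Lemma 3, it suffices in each case to show that $\mathcal S$ is $\sigma$-compact.

(a) Here $x=(u,t)$. Choose a segment $J\subseteq C$ that joins a minimizer of $t$ on $C$ to a maximizer, or a single point if $t$ is constant on $C$. Write the points of $J$ as $(b(t),t)$ with $b$ affine. Give both players the strongly convex cost $|u-b(t)|^2+t^2$.

The unique best response of player 1 to a feasible $t$ is $b(t)$. Hence $\mathcal S\subseteq J$, and $F_t=2t$ on $J$.

All relative interior points of $J$ have the same feasible directions in $C$. Indeed, if $x,x'$ are two of them, then $x'=\lambda x+(1-\lambda)p$ for an endpoint $p$ and some $\lambda\in(0,1]$, and $x+v\in C$ implies $x'+\lambda v\in C$. So whether such a point is a GNE depends only on the sign of $t$. Therefore $\mathcal S$ is a finite union of points and open segments.

(b) Write $K_i(x^{-i})=[\alpha_i(x^{-i}),\beta_i(x^{-i})]$. The functions $\alpha_i$ and $-\beta_i$ are convex and lower semicontinuous on a compact interval, hence continuous [13, Theorem 10.2]; see also [3, Proposition 3.5]. It suffices to check (1) at $y_i=\alpha_i$ and $y_i=\beta_i$, so $\mathcal S$ is compact.

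(c) The gradient $\nabla g$ does not vanish on $\partial C=\{g=0\}$. Give all players the cost $g(x)+\epsilon|x|^2$, with $\epsilon>0$ so small that $F^T\nabla g>0$ on $\partial C$. By (2), no boundary point is a GNE. An interior point is a GNE exactly when $F$ vanishes there. Hence $\mathcal S=\{x\in C\mid F(x)=0\}$ is compact.

(d) We use the o-minimality of the real field with restricted analytic functions [5]. It implies that a set defined by a first-order formula in polynomials and in analytic functions restricted to compact cubes is a finite union of cells, each homeomorphic to some $\mathbb R^j$, $j\ge0$. Such a set is $\sigma$-compact. Since $C$ is bounded, this applies to

$$R=\{(x,v)\in C\times\mathbb R^m\mid v^T(y-x)\ge0\ \text{ for all } y\in K(x)\}.$$

The set $\mathcal S$ is the preimage of $R$ under the continuous map $x\mapsto(x,F(x))$. It is therefore a countable union of closed subsets of $C$. ∎

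Theorem 5 and Proposition 6(a) together give a complete classification.

**Corollary 7** *Let $N\ge2$. There is a nonempty compact convex shared constraint on which no strictly convex game has an exact reformulation if and only if $N\ge3$, or $N=2$ and $m_1,m_2\ge2$.*

## 4 Obstructions for open sets of games

In cases (a) and (c) of Proposition 6, one might hope that the games without exact reformulations are exceptional. The next theorem shows that they can contain an open set whenever $m\ge3$, which is the least dimension allowed by case (b). The constraint now has a smooth boundary and nonempty interior, so there are no points at which all players are immobilized.

We handle all games near a given one by a diagonal argument, using a universal closed set as in descriptive set theory [9, Section 22]. If $m\ge3$, the players can be numbered so that $k=m-m_N\ge2$. Define the strongly convex quadratic

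$$f(u,w,t)=\tfrac12|u-te_1-2e_2|^2+\tfrac12|w|^2+\tfrac12(t-9)^2.$$

**Theorem 8** *Let $m-m_N\ge2$. There is a compact set $C=\{g\le0\}$, with $g$ convex and $C^\infty$ and $g(0)<0$, such that no game on $C$ satisfying $|F-\nabla f|\le1$ on $C$ has an exact reformulation.*

**Proof:** Let $a$ denote the first coordinate of $u$, and put $Y=\{(u,0,t)\mid |u|=1,\ -1\le t\le3\}$.

**Step 1.** *Construction of $C$.*

Let $P=\{0,1\}^{\mathbb N}$ be the Cantor space, and let $O_1,O_2,\dots$ be a base for the topology of $Y$. For $p\in P$, put

$$Z_p=Y\setminus\bigcup_{n:\,p_n=1}O_n.$$

Every compact subset of $Y$ is some $Z_p$, and the set $\{(p,x)\mid x\in Z_p\}$ is compact.

Fix a continuous injection $\theta:P\times P\to[0,\frac12]$ and a dense sequence of distinct points of $P$. Let $\delta:P\to[0,1]$ equal $1/n$ at the $n$th point of this sequence and $0$ elsewhere. This function is upper semicontinuous.

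Let $H$ consist of the points $(u,0,t')$ for which there are $p,p'\in P$ and $t\in\mathbb R$ with

$$(u,0,t)\in Z_p,\qquad a=\theta(p,p'),\qquad -1\le t'\le t+\delta(p').$$

Then $H$ is nonempty and compact. If $Z_p$ has a point over $u$, let $T_p(u)$ be the largest $t$ with $(u,0,t)\in Z_p$. Since $\theta$ is injective, the fibre of $H$ over such a $u$ with $a=\theta(p,p')$ is

$$\{0\}\times[-1,\ T_p(u)+\delta(p')].\tag{3}$$

All other fibres are empty. Apply Lemma 4 with $z=0$, and put $C=\{g\le0\}$.

Now fix a game as in the statement. Condition (1) involves $F$ only on $C$. We may therefore replace $F$ by $\nabla f+(F-\nabla f)\circ\Pi_C$, where $\Pi_C$ is the projection onto $C$. Thus $F$ is continuous and $|F-\nabla f|\le1$ everywhere. Define the compact set

$$Z=\{x\in Y\mid F_u(x)=-\lambda u\text{ for some }\lambda\ge0\}.$$

**Step 2.** *For every $\alpha\in[0,\frac12]$, the set $Z$ contains a point with $a=\alpha$.*

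Let $B$ be the closed unit ball of $\mathbb R^k$. For $\xi\in B$, let $y'$ consist of the last $k-1$ coordinates of $2e_2+\xi$, so that $1\le|y'|\le3$. Put

$$y_1=\frac{\alpha|y'|}{\sqrt{1-\alpha^2}},\qquad y=(y_1,y'),\qquad t=y_1-\xi_1,\qquad u=\frac y{|y|}.$$

Then $y=te_1+2e_2+\xi$, and the first coordinate of $u$ is $\alpha$. Since $0\le y_1\le\sqrt3$, we have $t\in[-1,3]$. So $x(\xi)=(u,0,t)$ is a point of $Y$ that depends continuously on $\xi$.

The map $\xi\mapsto\nabla_uf(x(\xi))-F_u(x(\xi))$ sends $B$ into $B$. By Brouwer's theorem it has a fixed point $\xi$, at which

$$F_u(x(\xi))=u-te_1-2e_2-\xi=u-y=-(|y|-1)u.$$

As $|y|\ge1$, the point $x(\xi)$ lies in $Z$.

**Step 3.** *The set $\mathcal S$ is not $\sigma$-compact.*

Choose $p$ with $Z=Z_p$, and let $Z'$ be the compact set of points of $Z$ with $a\in\theta(\{p\}\times P)$. Take $x=(u,0,t)\in Z'$ with $a=\theta(p,p')$. Then $x\in H\subseteq C$.

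Every point of $C$ has $u$-component $\tilde u$ with $|\tilde u|\le1$, and

$$F_u(x)^T(\tilde u-u)=\lambda(1-u^T\tilde u)\ge0.$$

So (1) holds for all players other than $N$. By Lemma 4(c), the feasible set of player $N$ is (3). Moreover,

$$F_t(x)\le\partial_tf(x)+1=2t-a-8<0.$$

Hence $x$ is a GNE if and only if $t=T_p(u)+\delta(p')$. Since $t\le T_p(u)$, this means that $\delta(p')=0$ and $t=T_p(u)$.

By Step 2, it follows that the continuous map $x\mapsto p'$ sends $\mathcal S\cap Z'$ onto $\{\delta=0\}$. If $\mathcal S$ were $\sigma$-compact, then so would be $\{\delta=0\}$. But this set is the complement of a countable dense subset of $P$, so its compact subsets are nowhere dense. Then $P$ would be meagre in itself, contrary to Baire's theorem. Lemma 3 completes the proof. ∎

Theorems 5 and 8 do not compare the missed equilibria with the whole equilibrium set. Our last result determines all the non-variational equilibria for an open set of games. Let $N\ge3$ players have scalar strategies, so that $x=(u,t)$ and $k=N-1$. Put

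$$\ell(u)=1+\sum_{j=1}^ku_j,\qquad\Sigma_+=\{u\mid |u|=1,\ u\ge0\}.$$

**Theorem 9** *In this setting, let $E$ be a $G_\delta$ subset of $\Sigma_+$. There are $\epsilon>0$ and a compact set $C=\{g\le0,\ t\le\ell(u)\}$, with $g$ convex and $C^\infty$ and with Slater point $0$, such that the following holds. For every game with $|F(x)-x|\le\epsilon$ on $C$, the set of non-variational equilibria is $\{(u,\ell(u))\mid u\in E\}$.*

**Proof:** Write the complement of $E$ in the unit sphere as an increasing union of compact sets $E_n$, $n\ge1$. Put $\delta(u)=\max\{1/n\mid u\in E_n\}$ off $E$, and $\delta=0$ on $E$. Then $\delta$ is upper semicontinuous and vanishes exactly on $E$. Apply Lemma 4 with $z=0$ and

$$H=\{(u,t)\mid|u|=1,\ \ell(u)-\delta(u)\le t\le\ell(u)\}.$$

The resulting set $C$ contains $H$. The convex hull of $H$ contains $(u,\ell(u))$ whenever $|u|\le1$. By Lemma 4(a) and (b), the two constraints are therefore both active exactly on

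$$R=\{(u,\ell(u))\mid|u|=1\}.$$

Let $C$ contain the ball of radius $\rho>0$ about $0$, and take $0<\epsilon<\min\{\rho,1/(2k)\}$. For every $x\in\partial C$ and every outward unit normal $n$ at $x$,

$$F(x)^Tn\ge x^Tn-\epsilon\ge\rho-\epsilon>0.$$

So no boundary point solves $\mathrm{VI}(C,F)$, and by (2) no point of $\partial C\setminus R$ is a GNE. An interior GNE is a zero of $F$ and hence variational. The non-variational equilibria are thus the points of $\mathcal S\cap R$. Let $x=(u,\ell(u))\in R$.

Suppose $u\in E$. A player $j\le k$ cannot decrease $u_j$, because of the linear constraint, and cannot increase it, because $u_j\ge0$ and $|u|=1$. Player $N$ cannot move, by Lemma 4(c). So $x$ is a GNE.

Suppose $u\notin E$ and $\ell(u)\ge\frac12$. Then $F_t(x)>0$, and player $N$ can decrease $t$ by $\delta(u)>0$. So $x$ is not a GNE.

Suppose $u\notin E$ and $\ell(u)<\frac12$. Then $u_j<-1/(2k)$ for some $j$, so $F_j(x)<0$. By Lemma 4(b), a small increase of $u_j$ strictly decreases both $g$ and $t-\ell(u)$. So again $x$ is not a GNE. ∎

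Since $\Sigma_+$ is homeomorphic to a simplex of dimension $N-2$, the set $E$ can be a homeomorphic copy of any $G_\delta$ subset of $\mathbb R^{N-2}$. Nothing more complicated can occur. For any game, $C\setminus\mathcal S$ is the union over $n\ge1$ of the compact sets

$$\{x\in C\mid F(x)^T(y-x)\le-1/n\text{ for some }y\in K(x)\},$$

and the variational equilibria form a closed set. So the non-variational equilibria always form a $G_\delta$ set.

**Example 2.** Take $N=3$ and let $E$ be homeomorphic to the irrationals. The game $\varphi_i=x_i^2/2$ satisfies the hypothesis of Theorem 9, and its only variational equilibrium is the origin. For this game and all nearby ones, the output of a sound reformulation meets $R$ in a $\sigma$-compact set. Compact subsets of the irrationals are nowhere dense in the irrationals. Hence every sound reformulation finds only a meagre subset of the non-variational equilibria. □

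## 5 Concluding remarks

The modified QVI of Kulkarni and Shanbhag leads to a sound reformulation for every convex shared constraint. We have shown that soundness cannot be improved to exactness by modifying the constraint map or the operator, or by adding finitely many variables or parameters, as long as the continuity requirements of Definition 2 are kept. Except for two-player games with a scalar player, one constraint defined by two smooth convex inequalities defeats all strictly convex games.

These results concern exact recovery in finite dimensions. The closure of $\mathcal S$ is always the output of a reformulation, so they give no lower bound for approximation. They also require constraints that are smooth but not analytic, and Proposition 6(d) shows that this is unavoidable.

## A Proofs of Lemmas 3 and 4

**Proof of Lemma 3:** It suffices to treat one system. Write $D$ as an increasing union of compact sets $D_n$. Let $T_n$ be the set of pairs $(z,v)$ such that $z\in D_n$, $|v|\le n$, $z\in L(z)$, $v\in G(z)$, and $v^T(y-z)\ge0$ for all $y\in L(z)$.

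Suppose $(z^j,v^j)\in T_n$ converges to $(z,v)$. Then $z\in D_n$, and the closedness of the graphs gives $z\in L(z)$ and $v\in G(z)$. For $y\in L(z)$, lower semicontinuity gives $y^j\in L(z^j)$ with $y^j\to y$, whence $v^T(y-z)\ge0$. So $T_n$ is compact. The output is the union of the images of the sets $T_n$ under $(z,v)\mapsto\pi(z)$.

Conversely, let $S=\bigcup_nS_n$ with each $S_n$ compact. The set $\bigcup_nS_n\times\{n\}$ is closed in $\mathbb R^{m+1}$, so it is the zero set of a $C^\infty$ function $\rho$. It is therefore the solution set of the VI on $\mathbb R^{m+1}$ with map $(\rho,0,\dots,0)$. Its projection is $S$. ∎

**Proof of Lemma 4:** Let $C_0=\operatorname{conv}(H\cup\{z\})$, a compact convex set. We first construct a convex $C^\infty$ function $\psi\ge0$ with zero set $C_0$. Such functions are known to exist [2], and we include the short argument.

Let $\chi$ be a convex $C^\infty$ function on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Let $c_1,c_2,\dots$ be dense in the unit sphere of $\mathbb R^m$, and put

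$$\psi(x)=\sum_{j\ge1}2^{-j}\chi\Big(c_j^Tx-\max_{x'\in C_0}c_j^Tx'\Big).$$

On bounded sets the arguments of $\chi$ are uniformly bounded, so the series and all its derivatives converge uniformly there. Thus $\psi$ is convex and $C^\infty$. It vanishes on $C_0$, and it is positive elsewhere by strict separation and the density of the $c_j$.

Put $g(x)=|u|^2-1+\psi(x)$. Then (a) is immediate, and (b) holds because $\psi$ attains its minimum on $C_0$.

The level set $\{\psi\le0\}$ is nonempty and bounded, so all level sets of $\psi$ are bounded [13, Corollary 8.7.1]. Hence $\{g\le0\}\subseteq\{\psi\le1\}$ is compact.

Finally, a point $x$ with $|u|=1$ satisfies $g(x)\le0$ exactly when $x\in C_0$. In that case, write $x$ as a convex combination, with positive weights, of points of $H\cup\{z\}$. Since $u$ is an extreme point of the unit ball, all these points have $u$-component equal to $u$. They therefore lie in one fibre of $H$. That fibre is convex, so $x\in H$. This proves (c). ∎

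## References

[1] D. Aussel and S. Sagratella. Sufficient conditions to compute any solution of a quasivariational inequality via a variational inequality. *Mathematical Methods of Operations Research*, 85:3–18, 2017.

[2] D. Azagra and J. Ferrera. Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. *Proceedings of the American Mathematical Society*, 130:3687–3692, 2002.

[3] C. Calderón and J. Cotrina. The generalized Nash game proposed by Rosen. arXiv:2307.03532, 2023.

[4] D. Chan and J. S. Pang. The generalized quasi-variational inequality problem. *Mathematics of Operations Research*, 7(2):211–222, 1982.

[5] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84(2):497–540, 1996.

[6] A. Dreves and C. Kanzow. Nonsmooth optimization reformulations characterizing all solutions of jointly convex generalized Nash equilibrium problems. *Computational Optimization and Applications*, 50:23–48, 2011.

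[7] F. Facchinei, A. Fischer, and V. Piccialli. On generalized Nash games and variational inequalities. *Operations Research Letters*, 35(2):159–164, 2007.

[8] P. T. Harker. Generalized Nash games and quasi-variational inequalities. *European Journal of Operational Research*, 54(1):81–94, 1991.

[9] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[10] A. A. Kulkarni and U. V. Shanbhag. Revisiting generalized Nash games and variational inequalities. *Journal of Optimization Theory and Applications*, 154:175–186, 2012. Numbering refers to the preprint of September 15, 2010.

[11] H. Lefebvre, D. Salas, and M. Schmidt. A one-extra player reduction of GNEPs to NEPs. Preprint, Optimization Online, 2025.

[12] K. Nabetani, P. Tseng, and M. Fukushima. Parametrized variational inequality approaches to generalized Nash equilibrium problems with shared constraints. *Computational Optimization and Applications*, 48:423–452, 2011.

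[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33(3):520–534, 1965.
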